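# A Memory Threshold for Wasserstein Online Change Point Detection with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-Lipschitz neural critic whose weight matrices have Frobenius norm product $M$ can detect a change of size $\Delta$, in a stream bounded by $B$, from a window of about $K^2$ observations, where $K=BM/\Delta$. An online detector would prefer to summarize this window, for example in the weights of a recursively trained network. We prove that no substantially smaller summary works in the worst case.

Consider bias-free ReLU critics of fixed depth, with at least two hidden layers and unrestricted width. Let the dimension $p$ and the ratio $B/\Delta$ exceed a fixed power of $\log K$. If $\Delta\le B/\sqrt p$ or $M=1$, then the memory needed for a delay polynomial in $K$ and in the logarithm of the false alarm horizon is $K^2\min\{p,K^2\}$ bits, up to logarithmic factors. If $p$ is also below $\min\{B/\Delta,K^{2/3}\}$ by a polylogarithmic factor, the transition is all-or-nothing. Below the threshold, the worst-case delay is exponential in $p$ or comparable to the horizon. Two counters already attain this exponent up to a factor $O(\log K)$.

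The lower bounds are unconditional. They allow unlimited computation and a known pre-change distribution.

## 1 Introduction

Online change point detection (CPD) asks for a prompt alarm when the distribution of a stream changes, with few alarms when it does not. The detector must also decide what to remember. For known distributions, CUSUM keeps a single number (Page, 1954). Kernel detectors can keep running averages of random features and discard the observations (Keriven et al., 2020; Kalinke & Gavioli-Akilagun, 2025).

Neural detectors replace fixed features by learned ones. The WONDER detector (Anonymous, 2027) trains a Lipschitz critic on two sliding windows. Its analysis, which concerns the exactly optimized critic, shows that wind of order $K^2$ suffice at fixed depth and false alarm level. This is polynomial in the size of the critic, and the dimension does not appear. The implementation uses short windows and carries the weights from one time step to the next.

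Can the weights, or any other state updated online, take over the role of a long window? We show that they cannot. For the changes we construct, a critic with about $K^2$ weights sees the change. In the regime $\Delta\le B/\sqrt p$, a detector needs about $p$ times that much memory to notice it in polynomial delay.

This paper makes the following contributions. All of them use Assumption 4.1, apart from the second, which has its own hypotheses.

1. **Lower bound:** Up to logarithmic factors, a detector with fewer than $K^2\min\{p,(B/\Delta)^2\}$ bits has worst-case delay exponential in $\min\{p,B/\Delta,K^{2/3}\}$, or comparable to its false alarm horizon (Theorem 4.6).
2. **Proof technique:** Existing time–space lower bounds (Raz, 2017; Garg et al., 2018) yield an exponential sample bound from an exponentially small correlation. The functions we use have only inverse-polynomial correlation bounds. We prove that multiplying by a short hidden parity preserves the memory bound and makes the sample bound exponential in the parity length (Theorem 4.3).
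3. **Matching detectors:** A detector that stores two sketched windows attains the memory threshold when $\Delta\le B/\sqrt p$ or $M=1$. For small $p$, a detector with two counters attains the optimal delay exponent below the threshold. Both statements hold up to logarithmic factors (Corollary 4.8).

Appendix A.1 discusses earlier work and the origin of the tools we use.

## 2 Problem formulation

We observe independent vectors $z_1,z_2,\dots$ in the ball of radius $B$ in $\mathbb R^p$. They have law $P$ before the change point $\tau$ and law $Q$ from $\tau$ on. The law of the stream is $\mathbb P_\tau$, and $\tau=\infty$ means no change.

Let $\sigma$ be the ReLU. As in Anonymous (2027), the class $\mathcal F_{\rm NN}$ consists of the 1-Lipschitz networks

$$f(z)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1z)),\qquad \prod_{\ell=1}^d\|W_\ell\|_F\le M .$$

We place no restriction on the widths. The changes of interest are those with

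$$W_{\rm NN}(P,Q):=\sup_{f\in\mathcal F_{\rm NN}}\{\mathbb E_Pf-\mathbb E_Qf\}\ge\Delta, \tag{1}$$

and we set $K=BM/\Delta$.

An **$S$-bit detector** has a state with at most $2^S$ values. The next state and the decision to raise an alarm are arbitrary measurable functions of the current state, the new observation, the time and a read-only random seed. Only the information carried between observations is charged. The alarm time is $T$.

For a horizon $\gamma\ge16$, the **minimax delay** $\mathsf D(S,\gamma)$ is the smallest $n$ for which some $S$-bit detector satisfies both of the following.

1. *False alarm control:* $\mathbb P_\infty(T\le\gamma)\le0.1$ for every $P$.
2. *Delay control:* $\mathbb P_\tau(T<\tau+n)\ge0.9$ for every $\tau>n$ and every pair satisfying (1).

We also state the lower bound under the average run length (ARL) constraint $\mathbb E_\infty T\ge\gamma$. Throughout, $C$, $c$ and their indexed versions are positive absolute constants, and logarithms are natural unless indicated.

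## 3 Proposed algorithms

The two detectors below use standard ingredients. Their purpose is to show that the lower bound is sharp.

### 3.1 Sketching the observations

Let $N=\min\{p,\lceil C_1K^2\rceil\}$. If $N=p$, let $\Pi$ be the identity. Otherwise let $\Pi$ be an $N\times p$ matrix of independent $\mathcal N(0,1/N)$ entries.

To form the sketch $\mathsf q(z)$, project $\Pi z$ onto the ball of radius $B$. Then round each coordinate toward zero to a multiple of $B/(C_1K^2)$. A sketch occupies $O(N\log K)$ bits.

Let $W'$ be the supremum in (1) taken over all depth-$d$ networks on $\mathbb R^N$ with norm product at most $2M$, without the Lipschitz constraint.

### 3.2 Online CPD with and without windows

Both detectors turn the stream into bits and pass the bits to the same rule.

> **Algorithm 1** (block comparison, with gap $\delta$)
> 1. Set $R=\lceil8\delta^{-2}\log(400\gamma)\rceil$.
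> 2. Store the number of ones among the first $R$ bits.
> 3. After each later block of $R$ bits, raise an alarm if its count differs from the stored count by more than $R\delta/2$.

The **window detector** stores the first $m=\lceil C_2dK^2\rceil$ sketches as a reference. It cuts the rest of the stream into disjoint windows of length $m$. For each window it emits a one if the empirical $W'$ distance to the reference exceeds $\Delta/4$. It uses $\delta=1/2$.

The **counter detector** draws, for each coordinate $i\le N$, a table $\zeta_i$ of independent uniform values in $[0,1]$ indexed by the grid. On observing $z$, it emits a one with probability $\prod_i\zeta_i(\mathsf q(z)_i)$. It uses $\delta=(300\,C_1NK^2)^{-N}/(4K)$.

## 4 Theoretical analysis

We first state an indistinguishability theorem for bounded-memory programs, and then apply it to CPD. The proofs are in Appendix A.2.

### 4.1 Assumptions and auxiliary results

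Put $H=\log^{35}K$. We have not tried to optimize this exponent. Define

$$p_-=\min\{p,(B/\Delta)^2\},\qquad p_+=\min\{p,K^2\},\qquad \kappa_*=\min\Big\{p,\ \frac{B}{\Delta H},\ \frac{K^{2/3}}{H}\Big\}.$$

**Assumption 4.1** (Regime). We have $d\ge3$, $M\ge1$ and $\min\{p,B/\Delta\}\ge H^2$, and $K$ exceeds an absolute constant.

Under this assumption $\kappa_*\ge H$, so $e^{c\kappa_*}$ grows faster than any power of $K$.

Let $b$ and $s$ be uniform on two finite sets. Densities are taken with respect to the uniform law.

**Definition 4.2.** A function $\Phi(b,s)\in[-1,1]$ is a *$(k,J)$-extractor* if every probability density $g(s)\le e^{4J}$ satisfies

$$\mathbb P_b\big(|\mathbb E_s\,g(s)\Phi(b,s)|>(kJ)^{-2}\big)\le e^{-3k}.$$

**Planted family.** Let $x=(y,a,b)$, where $y\in\{\pm1\}$ and $a\in\{\pm1\}^\kappa$. Let $P$ be the uniform law of $x$. A secret is a pair $w=(u,s)$ with $u\subseteq\{1,\dots,\kappa\}$. With $\chi_u(a)=\prod_{i\in u}a_i$, define

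$$\frac{dQ_w}{dP}(x)=1+\psi_w(x),\qquad \psi_w(x)=y\,\chi_u(a)\,\Phi(b,s). \tag{2}$$

Under $\mathbb P_0$, the secret is uniform, and $x_1,\dots,x_n$ are i.i.d. from $P$ and independent of it. Under $\mathbb P_{\rm pl}$, the secret is uniform and the observations are i.i.d. from $Q_w$.

An *$S$-bit program* has a fixed initial state $v_0$. Its state $v_t$ is a function of $(t,v_{t-1},x_t)$ and takes at most $2^S$ values.

### 4.2 Indistinguishability bounds

**Theorem 4.3** (Parity amplification). *Let $\Phi$ be a $(k,J)$-extractor, and let $\Sigma=kJ$ exceed an absolute constant. Suppose that*

$$10\log_2\Sigma\le\kappa\le\min\{k,J/2\},\qquad S\le\Sigma/8,\qquad n\le2^{\kappa/10}.$$

*Then, for every $S$-bit program, the laws of $v_n$ under $\mathbb P_0$ and $\mathbb P_{\rm pl}$ are within $4/\Sigma$ in total variation.*

The parity alone can be learned with $O(\kappa^2)$ bits, which may be far fewer than $\Sigma$. The theorem takes its memory bound from $\Phi$ and its sample bound from the parity.

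We now need an extractor that a network of small norm can compute. Let $L$ be an integer above an absolute constant, and let $q,r$ be integers with

$$q\ge L^5,\qquad r\ge L^2,\qquad rq\le e^L. \tag{3}$$

For $b,s_1,\dots,s_r\in\{\pm1\}^q$, set

$$\Phi(b,s)=\cos(\lambda Z),\qquad Z=\frac1{\sqrt r}\sum_{j=1}^r\sin(\theta\langle s_j,b\rangle),\qquad \lambda^2=50L,\quad \theta^2=\frac{1000L^2}{q}. \tag{4}$$

**Proposition 4.4.** *Under (3), the function (4) is a $(k,J)$-extractor with $k=q/36$ and $J=rq/(32000L)$.*

Identify $x$ with the unit vector

$$z=\frac1{\sqrt3}\Big(1,\ \frac{(y,a)}{\sqrt{\kappa+1}},\ \frac b{\sqrt q}\Big)\in\mathbb R^{q+\kappa+2}. \tag{5}$$

**Proposition 4.5.** *Assume (3), $1\le\kappa\le q$ and $d\ge3$. For at least a fraction $1/7$ of the secrets $w$, there is a bias-free ReLU network $F$ of depth $d$ with*

$$\mathbb E_{Q_w}F-\mathbb E_PF\ge\tfrac14,\qquad \operatorname{Lip}(F)\le L^7(\sqrt q+\kappa),\qquad \prod_\ell\|W_\ell\|_F\le L^7(\sqrt{rq}+\kappa^{3/2}).$$

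*It has at most $L^7(rq+\kappa^{3/2})+d$ nonzero weights.*

The Lipschitz bound depends on $r$ only through $L$. This lets us spend the whole norm budget $M$ on a critic that remains 1-Lipschitz.

### 4.3 Theoretical results of CPD

**Theorem 4.6** (Lower bound). *Under Assumption 4.1, there is a pre-change law $P$ with the following property. Take any detector with*

$$S\le K^2p_-/H,$$

*any $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$, and any $n\le e^{\kappa_*/2000}$. Then some $Q$ satisfying (1) has*

$$\mathbb P_\tau(T<\tau+n\mid T\ge\tau)\le7\,\mathbb P_\infty(T<\tau+n\mid T\ge\tau)+0.01. \tag{6}$$

*In particular:*

*(a) $\mathsf D(S,\gamma)>\min\{\gamma/2,\ e^{\kappa_*/2000}\}$.*

*(b) If the ARL under $P$ is at least $101n$, then for some $\tau$ and some $Q$ satisfying (1), the left side of (6) is at most $0.08$.*

A cap of order $\gamma$ in (a) is unavoidable, since a detector may ignore the data and stop at time $\lfloor\gamma\rfloor+1$.

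**Theorem 4.7** (Upper bounds). *Under Assumption 4.1:*

*(a) If $S\ge C(dK^2p_+\log K+\log\log\gamma)$, the window detector gives $\mathsf D(S,\gamma)\le CdK^2\log\gamma$.*

*(b) If $S\ge C(p_+\log K+\log\log\gamma)$, the counter detector gives $\mathsf D(S,\gamma)\le K^{Cp_+}\log\gamma$.*

If $\Delta\le B/\sqrt p$ or $M=1$, then $p_-=p_+$. The two theorems therefore combine as follows.

**Corollary 4.8** (Memory threshold). *Let Assumption 4.1 hold, with $d$ fixed and $\log\log\gamma\le p_+$. Suppose $\Delta\le B/\sqrt p$ or $M=1$. Then the memory bounds in Theorems 4.6 and 4.7(a) both equal $K^2\min\{p,K^2\}$ up to powers of $\log K$.*

*If moreover $p\le\min\{B/\Delta,K^{2/3}\}/H$, the minimax delay obeys these bounds:*

| Memory | Minimax delay |
|---|---|
| $Cp\log K\le S\le pK^2/H$ | $\min\{\gamma/2,e^{p/2000}\}<\mathsf D\le K^{Cp}\log\gamma$ |
| $S\ge Cd\,pK^2\log K$ | $\mathsf D\le CdK^2\log\gamma$ |

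For long horizons, raising the memory from about $p$ bits to about $pK^2$ bits thus leaves the delay exponential in $p$. A further polylogarithmic factor makes it polynomial in $K$ and $\log\gamma$.

**Remark 4.9** (Recursively trained critics). Every finite-precision implementation of WONDER is an $S$-bit detector, where $S$ counts its windows, weights and optimizer state. Theorem 4.6 applies to it for every architecture, penalty, step size and number of gradient steps.

## 5 Discussion

**Conclusion.** In the regimes of Corollary 4.8, the polynomial delay guarantee of a neural critic requires essentially as much memory as storing the sketched windows. In the low-dimensional part of these regimes, a detector with less memory suffers the curse of dimensionality again.

**Limitations.**

- The results are worst-case and asymptotic, with large logarithmic factors.
- Critics with one hidden layer are not covered.
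- The memory bounds do not match when both $M$ and $p\Delta^2/B^2$ are large.
- Below the threshold, we determine the delay exponent only under the last condition of Corollary 4.8.
- The window detector computes an exact supremum, and we claim no bound on its running time.

## A Appendices

### A.1 Related work

**Neural critics.** Golowich et al. (2018) and Shamir (2026) bound the sample complexity of norm-constrained networks, and Ji & Liang (2018) study estimation of the associated distance. Anonymous (2027) turns bounds of this kind into CPD guarantees. Shalev-Shwartz et al. (2012) and Goel et al. (2017) study running time through kernel relaxations. These works do not give memory lower bounds.

**Bounded memory.** Raz (2016) proved that learning a parity on $\kappa$ bits takes quadratic memory or exponentially many samples. The closest results to ours are its generalizations by Raz (2017), Beame et al. (2018) and Garg et al. (2018), and the versions for testing and noisy labels (Garg et al., 2020; 2021).

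Garg et al. (2018) consider sign matrices in which every submatrix with a $2^{-k}$ fraction of the rows and a $2^{-J}$ fraction of the columns has bias at most $\eta$. They prove that learning takes $\Omega(kJ)$ bits or $\eta^{-\Omega(1)}$ samples. At the bias in Definition 4.2, this is only a polynomial number of samples. The parity factor in (2) does not improve the bias at these densities, because fixing $u$ costs only $\kappa$ bits. A plain parity, embedded as in Proposition 4.5, gives a memory bound of order $\kappa^2\le K^{4/3}$.

Other memory lower bounds concern regression (Sharan et al., 2019), discrete distribution testing (Diakonikolas et al., 2019) and non-Gaussian component analysis (Dudeja & Hsu, 2024).

**Borrowed tools.**

- Lemma A.1 is the moment potential of Raz (2017) and Garg et al. (2018), written under the null law.
- Programs that remember earlier states appear in multi-pass lower bounds (Garg et al., 2019; Lyu et al., 2023).
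- The decomposition in Proposition 4.4 is from Göös et al. (2016) and Coretti et al. (2018).
- Our use of Beckner's inequality is a Fourier counterpart of the anticoncentration theorem of Chakrabarti & Regev (2012).
- Periodic structure along a hidden direction is a familiar source of hard instances (Bruna et al., 2021).
- The sketch follows Arriaga & Vempala (2006), and the ARL argument follows Lai (1998).

The new step in Theorem 4.3 is to control the likelihood ratios of all time intervals together, and to examine the first interval on which this control fails.

### A.2 Technical lemmas and missing proofs

#### A.2.1 Proofs for Section 4.2

Theorem 4.3 rests on two claims. First, a program learns almost nothing about $u$ while its likelihood ratios for $w$ stay bounded. Second, these likelihood ratios can become large only if a few states of the program already confine $u$ to a short list. Each claim needs the other, and stopping at the first large likelihood ratio removes the circularity.

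**Notation.** Assume the hypotheses of Theorem 4.3, and put $\eta=\Sigma^{-2}$. Note that $\kappa$, $k$ and $J$ are all large. Until the theorem is proved, an unmarked $\mathbb E$ refers to $\mathbb P_0$.

The density of $\mathbb P_{\rm pl}$ up to time $t$ is $\Lambda_t=\prod_{i\le t}(1+\psi_w(x_i))$. Given $w$, the states form a Markov chain under both laws. For $i\le j$, define

$$\ell_{i,j}=\frac{\mathbb P_{\rm pl}(v_j\mid v_i,w)}{\mathbb P_0(v_j\mid v_i)},\qquad \mathcal G_t=\{\ell_{i,j}\le e^J\text{ for all }0\le i\le j\le t\}.$$

A *tracker* is a process $V_t=(v_{t\wedge t_1},v_{t\wedge t_2},v_t)$ with fixed $t_1\le t_2$. It is a $3S$-bit program. By the Markov property, $\mathbb E[\Lambda_t\mid w,V_t]$ is a product of three of the $\ell_{i,j}$. It is therefore at most $e^{3J}$ on $\mathcal G_t$. Since it is a function of $(w,V_t)$, we obtain

$$\mathbb E[\Lambda_t\mathbf 1_{\mathcal G_t}\mid w,V_t]\le e^{3J}. \tag{A.1}$$

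Let $0\le X_t\le\Lambda_t$ be a function of $(w,x_1,\dots,x_t)$. We write

$$h_t(u)=\mathbb E[X_t\mid u,V_t],\qquad \rho_t(u,s)=\mathbb E[X_t\mathbf 1_{\mathcal G_t}\mid w,V_t],$$

$$\bar\rho_t(u)=\mathbb E_s\rho_t(u,s),\qquad \hat\rho_t(u,b)=\mathbb E_s\rho_t(u,s)\Phi(b,s).$$

All four depend on $V_t$, and $|\hat\rho_t|\le\bar\rho_t\le h_t$. By (A.1) and Definition 4.2,

$$\bar\rho_t(u)\ge e^{-J}\quad\Longrightarrow\quad\mathbb P_b\big(|\hat\rho_t(u,b)|>\eta\bar\rho_t(u)\big)\le e^{-3k}. \tag{A.2}$$

Write $x_{t+1}=(y,a,b)$, and let $I_t$ be an indicator determined by $(u,V_t,b)$. We use recursions of the form

$$X_{t+1}=X_t\,\mathbf 1_{\mathcal G_t}\,I_t\,(1+\psi_w(x_{t+1})). \tag{A.3}$$

Thus $X_t$ is the planted density restricted to the paths that have not been discarded. Since $x_{t+1}$ is independent of the past,

$$\mathbb E[X_{t+1}\mid u,V_t,x_{t+1}]=I_t\big(\bar\rho_t(u)+y\chi_u(a)\hat\rho_t(u,b)\big). \tag{A.4}$$

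For a fixed set $U$ of values of $u$, put $Y_t=\mathbb E_u[\mathbf 1_U h_t]$, a function of $V_t$. Since $V_{t+1}$ is determined by $(V_t,x_{t+1})$, identity (A.4) gives

$$Y_{t+1}\le\mathbb E[Y_t(1+\xi_t)\mid V_{t+1}],\qquad \xi_t=\frac y{Y_t}\,\mathbb E_u\big[\mathbf 1_UI_t\,\chi_u(a)\hat\rho_t(u,b)\big]. \tag{A.5}$$

We set $\xi_t=0$ when $Y_t=0$. Then $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid V_t]=0$. Orthogonality of the characters $\chi_u$ gives

$$\mathbb E[\xi_t^2\mid V_t]=2^{-\kappa}\,Y_t^{-2}\,\mathbb E_{u,b}\big[\mathbf 1_UI_t\,\hat\rho_t^{\,2}\big]. \tag{A.6}$$

**Lemma A.1.** *Suppose (A.5) holds for at most $n$ steps, starting from a value at most $y_0$, with $|\xi_t|\le\bar\xi\le1$. Let $\nu\ge1$, and suppose that $\mathbb E[(1+\xi_t)^\nu\mid V_t]\le1+1/n$ whenever $Y_t\ge y_0$. Then every value $V$ of $V_t$ satisfies*

$$Y_t(V)\le(1+\bar\xi)\,y_0\Big(\frac{e(n+1)}{\mathbb P_0(V_t=V)}\Big)^{1/\nu}.$$

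*Proof.* Jensen's inequality gives $\mathbb EY_{t+1}^\nu\le(1+1/n)\mathbb EY_t^\nu+((1+\bar\xi)y_0)^\nu$. Hence $\mathbb EY_t^\nu\le e(n+1)((1+\bar\xi)y_0)^\nu$. The left side is at least $\mathbb P_0(V_t=V)Y_t(V)^\nu$. □

**Lemma A.2.** *For every tracker, every $1\le j\le n$ and every event $\mathcal E$ determined by $(u,V_j)$,*

$$\mathbb P_{\rm pl}(\mathcal G_{j-1}\cap\mathcal E)\le(1+3/\Sigma)\,\mathbb P_0(\mathcal E)+2^{-\kappa/2}.$$

*Proof.* Put $\alpha=1+3/\Sigma\le2$ and $\beta=2n2^{-\kappa}$. Run (A.3) from $X_0=1$ with

$$I_t=\mathbf 1\{h_t(u)\le\alpha\}\,\mathbf 1\{|\hat\rho_t(u,b)|\le\eta\bar\rho_t(u)\}.$$

Fix $U$, let $\mu(U)$ be its uniform measure, and put $y_0=\max\{\mu(U),\beta\}$. We have $|\xi_t|\le\eta$. By (A.6), $\mathbb E[\xi_t^2\mid V_t]\le2^{-\kappa}\eta^2\alpha/Y_t$.

Take $\nu=1/\eta$, and use $e^x\le1+x+x^2$ for $|x|\le1$. When $Y_t\ge y_0$,

$$\mathbb E[(1+\xi_t)^\nu\mid V_t]\le1+2^{-\kappa}\alpha/Y_t\le1+1/n.$$

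So Lemma A.1 applies to every fixed $U$. We now bound the mass discarded by each factor of $I_t$.

*First factor.* If $\mathbb P_0(V_t=V)\ge e^{-\Sigma}$, Lemma A.1 gives $Y_t(V)\le e^{2/\Sigma}y_0\le\alpha y_0$. For this $t$ and $V$, choose $U=\{u:h_t(u)>\alpha\}$. If $U$ is nonempty, then

$$\alpha\mu(U)<Y_t(V)\le\alpha\max\{\mu(U),\beta\}.$$

This forces $\mu(U)<\beta$, and hence $Y_t(V)\le2\beta$.

For the remaining values $V$, take $U$ to be the whole set. Their total contribution to $\mathbb EX_t$ is at most

$$2\sum_V\mathbb P_0(V_t=V)^{1-\eta}\le2\cdot2^{3S}e^{-\Sigma(1-\eta)}\le2^{-\kappa}.$$

Therefore $\mathbb E[X_t\mathbf 1\{h_t(u)>\alpha\}]\le(4n+1)2^{-\kappa}$.

*Second factor.* This factor does not involve $y$, so averaging over $y$ removes $\psi_w$ from (A.3). By (A.2), the planted mass it discards in one step is at most $e^{-J}+e^{-3k}\le2\cdot2^{-\kappa}$.

A path in $\mathcal G_{j-1}\cap\mathcal E$ is discarded by one of these factors, or has $h_j(u)>\alpha$, or is counted in

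$$\mathbb E[X_j\mathbf 1\{h_j(u)\le\alpha\}\mathbf 1_{\mathcal E}]\le\alpha\,\mathbb P_0(\mathcal E).$$

The first two cases have total mass at most $12n^22^{-\kappa}\le2^{-\kappa/2}$. □

**Lemma A.3.** *For $0\le i<j\le n$,*

$$\mathbb P_{\rm pl}(\mathcal G_{j-1}\cap\{\ell_{i,j}>e^J\})\le7n\,2^{-\kappa/2}.$$

*Proof.* Call a value $\mathbf v=(v',v'')$ of $(v_i,v_j)$ *typical* if

$$\mathbb P_{\rm pl}(\mathbf v)\le e^{J/2}\,\mathbb P_0(\mathbf v)\qquad\text{and}\qquad\mathbb P_0(v_j=v''\mid v_i=v')\ge2^{-S}e^{-J}.$$

The atypical values have null probability at most $e^{-J/2}+e^{-J}\le2^{-\kappa/2}$. By Lemma A.2, they contribute at most $3\cdot2^{-\kappa/2}$.

Fix a typical $\mathbf v$. Let $A_{\mathbf v}$ be the set of secrets for which $\ell_{i,j}>e^J$ at $\mathbf v$. Condition on $v_i=v'$, use the tracker $(v_i,v_t)$ for $i\le t\le j$, and let $U$ be the whole set. Run (A.3) from $X_i=\Lambda_i\mathbf 1\{w\in A_{\mathbf v}\}$ with

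$$I_t=\mathbf 1\{u\notin\mathcal U_t^{\mathbf v}\},\qquad \mathcal U_t^{\mathbf v}=\{u:h_t(u)>2^{\kappa/2}Y_t\}.$$

The list $\mathcal U_t^{\mathbf v}$ depends only on $\mathbf v$ and $v_t$. By Markov's inequality, its uniform measure is at most $2^{-\kappa/2}$.

*Paths that avoid the lists.* The initial value satisfies

$$Y_i=\mathbb E_w[\ell_{0,i}\mathbf 1_{A_{\mathbf v}}]\le e^{-J}\,\mathbb E_w[\ell_{0,i}\ell_{i,j}]=e^{-J}\,\frac{\mathbb P_{\rm pl}(\mathbf v)}{\mathbb P_0(\mathbf v)}\le e^{-J/2}=:y_0 .$$

By (A.6) and the definition of the list, $\mathbb E[\xi_t^2\mid V_t]\le2^{-\kappa/2}$.

Suppose $Y_t\ge y_0$. Apply (A.2) with a union bound over $u$. Outside a set of $b$ of probability $2^\kappa e^{-3k}$,

$$|\xi_t|\le\eta+e^{-J}/Y_t\le2\eta\le1/k .$$

Also $(1+\xi)^k\le1+k\xi+k^2\xi^2+2^k\mathbf 1\{|\xi|>1/k\}$ for $|\xi|\le1$. Using $k^2\le\Sigma^2\le2^{\kappa/5}$ and $\kappa\le k$, we get

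$$\mathbb E[(1+\xi_t)^k\mid V_t]\le1+k^22^{-\kappa/2}+2^{k+\kappa}e^{-3k}\le1+1/n.$$

Lemma A.1, under the conditional law and with $\nu=k$, now gives

$$Y_j(\mathbf v)\le2e^{-J/2}\big(e(n+1)2^Se^J\big)^{1/k}\le e^{-J/4}.$$

Here we used $S\le kJ/8$.

Consider the paths in $\mathcal G_{j-1}$ with $(v_i,v_j)=\mathbf v$ and $w\in A_{\mathbf v}$, on which $u$ avoids all the lists. Their planted probability is $\mathbb P_0(\mathbf v)Y_j(\mathbf v)$. The sum over typical $\mathbf v$ is at most $e^{-J/4}\le2^{-\kappa/2}$.

*Paths that meet a list.* Fix $i\le t<j$. Let $\mathcal E_t$ be the event that $(v_i,v_j)$ is typical and $u\in\mathcal U_t^{(v_i,v_j)}$. This event is determined by $(u,v_i,v_t,v_j)$.

Under $\mathbb P_0$, the secret is independent of the states, so $\mathbb P_0(\mathcal E_t)\le2^{-\kappa/2}$. Lemma A.2, for the tracker with $(t_1,t_2)=(i,t)$, gives $\mathbb P_{\rm pl}(\mathcal G_{j-1}\cap\mathcal E_t)\le3\cdot2^{-\kappa/2}$.

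The contributions sum to at most $(3n+4)2^{-\kappa/2}$. □

**Proof of Theorem 4.3.** If $\mathcal G_n$ fails, there is a first $j$ at which $\mathcal G_j$ fails. Then $\mathcal G_{j-1}$ holds and $\ell_{i,j}>e^J$ for some $i<j$. Lemma A.3 gives

$$\mathbb P_{\rm pl}(\mathcal G_n^c)\le7n^32^{-\kappa/2}\le7\cdot2^{-\kappa/5}\le7\Sigma^{-2}.$$

For an event $\mathcal E$ determined by $v_n$, Lemma A.2 then yields

$$\mathbb P_{\rm pl}(\mathcal E)\le\mathbb P_0(\mathcal E)+3/\Sigma+8\Sigma^{-2}\le\mathbb P_0(\mathcal E)+4/\Sigma.\qquad\square$$

**Proof of Proposition 4.4.** Fix a density $g\le e^{4J}$. Put $D=400L$ and $\beta=q/(8D)$. By (3), $4J+5L\le\beta r/2$.

*Step 1: decomposition.* We split $g$ into pieces and a remainder of mass less than $e^{-5L}$. While the remainder has mass at least $e^{-5L}$, normalize it. Its density is then at most $e^{4J+5L}$.

Choose a maximal set $A\subseteq\{1,\dots,r\}$ for which the marginal density of $s_A$ is at least $e^{\beta|A|}$ at some point. The empty set has this property, and every such set has $|A|\le r/2$. Remove, as one piece, the part of the remainder on which $s_A$ equals that point.

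This process terminates. On each normalized piece, $s_A$ is constant. By maximality, for every $I$ disjoint from $A$, the marginal density $g_I$ of $s_I$ is at most $e^{\beta|I|}$.

*Step 2: Fourier coefficients on a piece.* Let $m$ be an integer vector supported outside $A$, with $0<\|m\|_1\le D$. Define

$$\hat g_m(b)=\mathbb E_{\rm piece}\exp\Big(\mathrm i\theta\sum_jm_j\langle s_j,b\rangle\Big).$$

Let $I$ be the support of $m$, and pick $j\in I$. Set $\vartheta=\theta m_j$ and $\nu=1/\sin^2\vartheta$, with conjugate exponent $\nu'$. By (3), $|\vartheta|\le\pi/4$.

Apply Theorem A.5 in the variable $s_j$, with the other blocks fixed. Those blocks contribute a phase of modulus one. Minkowski's and Jensen's inequalities then give

$$\|\hat g_m\|_\nu\le\cos^q\!\vartheta\;\|g_I\|_{\nu'}\le\cos^q\!\vartheta\;\|g_I\|_\infty^{1/\nu}\le\cos^q\!\vartheta\;e^{q/(8\nu)}.$$

By Markov's inequality and $\cos^2\vartheta\le e^{-1/\nu}$,

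$$\mathbb P_b\big(|\hat g_m|>\cos^{q/2}\vartheta\big)\le e^{q/8}\cos^{q\nu/2}\vartheta\le e^{-q/8}.$$

Moreover $\cos^{q/2}\vartheta\le e^{-q\theta^2/4}=e^{-250L^2}$. There are at most $(2r+1)^D\le e^{q/40}$ vectors $m$. Hence, outside a set of $b$ of probability $e^{-q/10}$, all these coefficients are at most $e^{-250L^2}$ in modulus. Call such a $b$ *good* for the piece.

*Step 3: moment comparison.* Fix a good $b$. Let $Z'$ be the part of $Z$ with indices outside $A$. Let $Z''$ be the same sum with independent uniform phases in place of the $\theta\langle s_j,b\rangle$.

For $l\le D$, the power $(Z')^l$ is a trigonometric polynomial in these phases whose coefficients have total modulus at most $r^{D/2}\le e^{200L^2}$. So the first $D$ moments of $Z'$ and $Z''$ differ by at most $e^{-50L^2}$.

Khintchine's inequality gives $\mathbb E(Z'')^D\le(D-1)!!$. By Taylor's theorem and $D\ge e^2\lambda^2$,

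$$|\mathbb Ee^{\mathrm i\lambda Z'}-\mathbb Ee^{\mathrm i\lambda Z''}|\le e^{\lambda-50L^2}+2\frac{(\lambda^2/2)^{D/2}}{(D/2)!}\le e^{\lambda-50L^2}+2e^{-D/2}\le e^{-5L}.$$

Since $\lambda^2\le r$ and at least $r/2$ indices remain,

$$|\mathbb Ee^{\mathrm i\lambda Z''}|\le\big(1-\lambda^2/(5r)\big)^{r/2}\le e^{-5L}.$$

The fixed blocks contribute a constant phase. Thus $|\mathbb E_{\rm piece}\Phi(b,s)|\le2e^{-5L}$.

*Step 4: recombination.* The total mass of the pieces for which $b$ is not good has mean at most $e^{-q/10}$. It exceeds $e^{-5L}$ with probability at most $e^{5L-q/10}\le e^{-q/12}=e^{-3k}$. Outside this event,

$$|\mathbb E_s\,g\Phi|\le4e^{-5L}\le e^{-4L}\le(kJ)^{-2},$$

because $kJ\le rq^2\le e^{2L}$. □

**Proof of Proposition 4.5.** *Step 1: construction.* Define linear forms $\omega,t_0,t_1,\dots,t_r$ on the three blocks of (5) so that, on the support of $P$,

$$\omega=1,\qquad t_0=y+\sum_{i\in u}a_i,\qquad t_j=\theta\langle s_j,b\rangle .$$

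Their norms are at most $\sqrt3$, $C\kappa$ and $CL\sqrt q$, respectively.

A piecewise linear function that is constant outside an interval has the form $\varphi(t)=\alpha_0+\sum_l\alpha_l\sigma(t-\tau_l)$. Its bias-free version is

$$\varphi(t,\omega)=\alpha_0\sigma(\omega)+\sum_l\alpha_l\sigma(t-\tau_l\omega).$$

We use three such functions.

- $\varphi_0$ interpolates the values $(-1)^i$ at those points $|u|+1-2i$, $i\in\mathbb Z$, that lie in $[-L\sqrt\kappa,L\sqrt\kappa]$. On the support of $P$, it gives $\varphi_0(t_0)=y\chi_u(a)$ whenever $|t_0|\le L\sqrt\kappa$. Its coefficients have total modulus at most $CL\sqrt\kappa$.
- $\varphi_1$ interpolates $\sin t$ on $[-L^2,L^2]$ with mesh $1/L$. Its coefficients have total modulus at most $CL^2$. We replace $\varphi_1(t,\omega)$ by its odd part in $t$, which changes nothing at $\omega=1$.
- $\varphi_2$ interpolates $1+\sin t$ on $[-L,L]$ with mesh $1/L$. Its coefficients have total modulus at most $CL$.

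Set

$$\tilde Z=\frac1{\sqrt r}\sum_{j=1}^r\varphi_1(t_j,\omega),\qquad G=\frac\pi2\varphi_0(t_0,\omega)+\lambda\tilde Z,\qquad F=\varphi_2(G,\sigma(\omega)).$$

This is a bias-free ReLU network of depth three. Its hidden layers have at most $C(rL^3+L\sqrt\kappa)$ and $CL^2$ units. Each unit of $\varphi_0$ reads at most $\kappa+2$ coordinates, and each unit of $\varphi_1$ reads $q+1$. This gives the stated number of weights.

On the support of $P$ we have $0\le F\le2$. For $d>3$, append ReLU layers of width one and weight one. They preserve these values and increase neither the norm product nor the Lipschitz constant.

*Step 2: separation.* In this step $w$ is uniform and $x\sim P$. Observe that $\psi_w=\sin(\frac\pi2y\chi_u(a)+\lambda Z)$.

Given $b$, the errors $\varphi_1(t_j)-\sin t_j$ are independent and have mean zero, by oddness. Since $\mathbb Et_j^2=1000L^2$, Chebyshev's inequality gives $\mathbb E(\tilde Z-Z)^2\le C/L^2$. Also $\mathbb Et_0^2\le2\kappa$ and $\mathbb EZ^2\le1$. As $\varphi_2$ is 1-Lipschitz,

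$$\mathbb E|F-1-\psi_w|\le2\,\mathbb P(|t_0|>L\sqrt\kappa)+\lambda\,\mathbb E|\tilde Z-Z|+L^{-2}+2\,\mathbb P(\lambda|Z|>L-2)\le\frac C{\sqrt L}\le\frac18 .$$

Next, $\mathbb E\psi_w^2=\frac12+\frac12\mathbb E\cos(2\lambda Z)\ge\frac12$. Indeed, given $b$, the last expectation is a product of $r$ factors, and each is positive because $2\lambda/\sqrt r<\pi/2$.

The gap $\mathbb E_{Q_w}F-\mathbb E_PF=\mathbb E_P[\psi_w(F-1)]$ is therefore at most $1$ and has mean at least $3/8$. It is at least $1/4$ for at least a fraction $1/6$ of the secrets.

*Step 3: norm product.* Every unit of the second hidden layer has input $\sigma(\omega)$ or $G-\tau\sigma(\omega)$ with $|\tau|\le L$. For each unit of the first hidden layer, multiply the norm of its incoming weights by its largest outgoing weight in modulus. The sum of these products is

$$\mathcal P\le CL\sqrt\kappa\,(\kappa+L\sqrt\kappa)+C\lambda\sqrt r\,L^2(L\sqrt q+L^2)+CL\le L^4(\kappa^{3/2}+\sqrt{rq}).$$

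By homogeneity, rescale each unit so that the two factors are equal. Then $\|W_1\|_F^2\le\mathcal P$, and every row of $W_2$ has squared norm at most $\mathcal P$.

Now move a factor $|\alpha_l|^{1/2}$ from each output weight $\alpha_l$ into the corresponding row of $W_2$. The norm product is at most $\mathcal P\sum_l|\alpha_l|\le CL\,\mathcal P$, which is within the stated bound.

*Step 4: Lipschitz constant.* The active knots of $\varphi_0(t,\omega)$ always form an initial or final segment. Its derivative in $t$ is thus at most $1$ in modulus, and its derivative in $\omega$ is at most $CL^2\kappa$. So $\varphi_0(t_0,\omega)$ is $CL^2\kappa$-Lipschitz.

The function $\tilde Z$ depends on $q+1$ coordinates. The partial derivatives of $\varphi_1$ in $t$ and $\omega$ are bounded by $CL^2$ and $CL^4$.

With probability at least $0.99$, the matrix with rows $s_j$ has operator norm at most $C(\sqrt r+\sqrt q)$ (Theorem A.7). On this event, the gradients $\nabla_j=\nabla_z\varphi_1(t_j,\omega)$ satisfy

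$$\sum_j\langle\nabla_j,\mathbf e\rangle^2\le CL^8\max\{r,q\}\qquad\text{for every unit vector }\mathbf e. \tag{A.7}$$

Replace each $s_j$ by $\varepsilon_js_j$, with independent uniform signs $\varepsilon_j$. This preserves the law of $s$ and the operator norm. It also preserves the set of hyperplanes $\pm t_j=\tau_l\omega$, and it multiplies $\nabla_j$ by $\varepsilon_j$.

There are at most $CrL^3$ such hyperplanes. They cut $\mathbb R^{q+1}$ into at most $e^{3Lq}$ cells, and all the $\nabla_j$ are constant on each cell.

Take a $1/2$-net of the unit sphere with at most $5^{q+1}$ points. By Hoeffding's inequality and a union bound, with probability at least $0.99$, every cell and every net point $\mathbf e$ satisfy

$$\Big|\sum_j\varepsilon_j\langle\nabla_j,\mathbf e\rangle\Big|\le\min\{4\sqrt{Lq},\sqrt r\}\Big(\sum_j\langle\nabla_j,\mathbf e\rangle^2\Big)^{1/2}.$$

The bound with $\sqrt r$ is the Cauchy–Schwarz inequality. Together with (A.7), this gives $\operatorname{Lip}(\tilde Z)\le CL^{9/2}\sqrt q$. Consequently

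$$\operatorname{Lip}(F)\le CL(\operatorname{Lip}(G)+L)\le L^7(\sqrt q+\kappa).$$

All the requirements hold for a fraction at least $1/6-0.02>1/7$ of the secrets. □

#### A.2.2 Proofs for Section 4.3

**Proof of Theorem 4.6.** By homogeneity we may take $B=1$. Set

$$L=\lceil2\log K\rceil,\qquad q=\Big\lfloor\min\Big\{\frac p3,\frac1{\Delta^2L^{18}}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac{K^2}{qL^{15}}\Big\rfloor,\qquad \kappa=\Big\lfloor\min\Big\{\frac q{36},\frac1{\Delta L^8},\frac{K^{2/3}}{L^8}\Big\}\Big\rfloor .$$

By Assumption 4.1, $q\ge\min\{p/3,1/\Delta\}-1\ge L^5$. Since $M\ge1$, we have $r\ge L^3$. Also $rq\le K^2\le e^L$, so (3) holds.

Take $k$ and $J$ from Proposition 4.4, and let $\Sigma=kJ\le e^{2L}$. Then

$$10\log_2\Sigma\le30L\le\kappa_*/120\le\kappa\le\min\{k,J/2\},\qquad \frac\Sigma8\ge\frac{cK^2p_-}{L^{34}}\ge S+1 .$$

In particular $n\le e^{\kappa_*/2000}\le2^{\kappa/10}$.

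Since $q+\kappa+2\le p$, we can pad (5) with zeros to place $P$ and the $Q_w$ on the unit sphere of $\mathbb R^p$. For the secrets in Proposition 4.5, the critic $-4\Delta F$ has

- Lipschitz constant at most $4(L^{-2}+L^{-1})\le1$;
- norm product at most $4M(L^{-1/2}+L^{-5})\le M$.

Hence $W_{\rm NN}(P,Q_w)\ge\Delta$ for at least $1/7$ of the secrets.

Condition on the seed and on a history before $\tau$ with no alarm. Their law does not depend on $Q$. The next $n$ steps of the detector form an $(S+1)$-bit program, where the extra bit records an alarm. Apply Theorem 4.3 and average over the conditioning:

$$\mathbb E_w\,\mathbb P_\tau^{Q_w}(T<\tau+n\mid T\ge\tau)\le\mathbb P_\infty(T<\tau+n\mid T\ge\tau)+4/\Sigma .$$

Among the secrets satisfying (1), one has detection probability at most seven times the right side. This proves (6).

For (a), suppose a detector meets both criteria of Section 2 with $n\le\min\{\gamma/2,e^{\kappa_*/2000}\}$. Take $\tau=n+1$. Then (6) gives

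$$\mathbb P_\tau(T<\tau+n)\le7\,\mathbb P_\infty(T\le2n)+0.01\le0.71,$$

which contradicts delay control.

For (b), suppose that $\mathbb P_\infty(T<\tau+n\mid T\ge\tau)>0.01$ whenever it is defined. Then $\mathbb P_\infty(T>jn)\le0.99^j$, so the ARL is at most $100n$. Hence some $\tau$ has conditional false alarm probability at most $0.01$, and (6) applies. □

**Lemma A.4.** *Suppose (1) holds and $C_1$ is large enough. With probability at least $0.98$ over $\Pi$, the laws $P'$ and $Q'$ of the sketches satisfy $W'(P',Q')\ge\Delta/2$.*

*Proof.* Choose $f\in\mathcal F_{\rm NN}$ with gap at least $3\Delta/4$, and rescale so that $\|W_1\|_F=1$. The later layers then form an $M$-Lipschitz map. Let $f'$ be the network obtained by replacing $W_1$ with $W_1\Pi^\top$.

Put $\varrho^2=2/(C_1K^2)$. For all vectors $z,z'$,

$$\mathbb E\big(\langle\Pi z,\Pi z'\rangle-\langle z,z'\rangle\big)^2\le\varrho^2\|z\|^2\|z'\|^2 .$$

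Rounding moves a point by at most $\varrho B$. For $\|z\|\le B$ it follows that

$$\mathbb E\|W_1\Pi^\top\Pi z-W_1z\|\le\varrho B,\qquad \mathbb E\|\mathsf q(z)-\Pi z\|\le2\varrho B,\qquad \mathbb P(\|W_1\Pi^\top\|_F>2)\le\varrho .$$

When $\|W_1\Pi^\top\|_F\le2$, the network $f'$ is admissible for $W'$, and

$$|f'(\mathsf q(z))-f(z)|\le M\|W_1\Pi^\top\Pi z-W_1z\|+2M\|\mathsf q(z)-\Pi z\| .$$

The right side has mean at most $5\varrho BM=5\Delta\sqrt{2/C_1}$. Integrate it against $P+Q$ and apply Markov's inequality. □

**Proof of Theorem 4.7.** Suppose the bits given to Algorithm 1 are independent, and identically distributed within a block. By Hoeffding's inequality, the block average differs from its mean by $\delta/4$ or more with probability at most $1/(200\gamma)$.

Without a change, the bits of either detector are i.i.d. given $\Pi$ and the reference window or tables. The false alarm probability up to time $\gamma$ is therefore at most $1/200$.

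If a change after the first block shifts the mean of the bits by at least $\delta$, the first complete post-change block triggers an alarm with probability at least $0.99$. It remains to establish this shift. We condition on the event of Lemma A.4.

(a) By symmetrization and Theorem A.6, the expected $W'$ distance between a law and an empirical measure of $m$ draws from it is at most $CBM\sqrt{d/m}$.

Choose $C_2$ large. A pre-change window then emits a one with probability at most $1/400$, and a post-change window emits a zero with probability at most $1/400$. By Markov's inequality, with probability at least $0.98$ over the reference, both conditional probabilities are at most $1/4$. The shift is then at least $1/2$.

The total failure probability is at most $0.05$, so delay control holds with $n=m(2R+1)\le CdK^2\log\gamma$. The detector stores two windows and two counters, which takes $O(mN\log K+\log\log\gamma)$ bits.

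(b) The networks in $W'$ are bounded by $2BM$, and the grid has at most $(3C_1K^2)^N$ points. So the array of masses of $P'-Q'$ has an entry of modulus at least $(3C_1K^2)^{-N}/(4K)$.

Contract this array with $\zeta_1,\dots,\zeta_N$, one coordinate at a time. For uniform $\zeta\in[0,1]$, any $\mu\ne0$ and any constant $c'$,

$$\mathbb P\Big(|\zeta\mu+c'|\le\frac{|\mu|}{100N}\Big)\le\frac{0.02}N .$$

With probability at least $0.98$, each contraction therefore reduces the largest modulus by a factor of at most $100N$. The final scalar is the shift in the mean of the bits, and its modulus is at least $\delta$.

Delay control holds with $n=2R\le K^{Cp_+}\log\gamma$. The two counters take $O(\log R)=O(p_+\log K+\log\log\gamma)$ bits. □

### A.3 External statements

**Theorem A.5** (Beckner, 1975). *Let $0<|\vartheta|\le\pi/4$, $\nu=1/\sin^2\vartheta$ and $\nu'=1/\cos^2\vartheta$. Every function $g:\{\pm1\}^q\to\mathbb C$ satisfies*

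$$\big\|\mathbb E_s\,g(s)e^{\mathrm i\vartheta\langle s,\cdot\rangle}\big\|_\nu\le\cos^q\!\vartheta\;\|g\|_{\nu'},$$

*where the norms are taken under the uniform law.*

This is the tensorized two-point inequality. That inequality states that the operator multiplying the Walsh functions of degree $l$ by $(\mathrm i\sqrt{\nu'-1})^l$ is a contraction from $L^{\nu'}$ to $L^\nu$. For $\vartheta>0$, the operator above is $\cos^q\vartheta$ times it, since $\nu'-1=\tan^2\vartheta$. Negative $\vartheta$ follows by reflection.

**Theorem A.6** (Golowich et al., 2018, Theorem 1). *On any $m$ points of norm at most $B$, bias-free ReLU networks of depth $d$ with Frobenius norm product at most $M$ have Rademacher complexity at most $BM(\sqrt{2d\log2}+1)/\sqrt m$.*

**Theorem A.7** (Vershynin, 2018, Theorem 4.4.5). *An $r\times q$ matrix of independent uniform signs has operator norm at most $C(\sqrt r+\sqrt q)$ with probability at least $0.99$.*
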